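# The Doppler Limit of Linear Graph Neural Networks over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks over the air (AirGNNs) execute their graph shifts through fading wireless links. Known stability bounds control a network with fixed parameters, and leave open how well the best trained network performs. This paper determines that limit for linear AirGNNs that learn an ideal low-pass filter of a white signal. The graph is infinite and vertex-transitive with a positive spectral density, as are the square lattice and regular trees. Directed links fade independently of each other, and in time they are either i.i.d. or Rician with Doppler bandwidth $\omega$. Let the fading strength $\delta$ tend to zero, with the noise a fixed power of $\delta$ and the width growing subpolynomially in $1/\delta$. The least mean square error of $L$ layers, over all filter orders and coefficients, is then asymptotic to $C/(L\ln(1/\delta))$. We identify $C$ through an obstacle problem in which the $m$th order of the fading constrains the frequency response on a complex sector of half-angle $m\omega$. For a symmetric spectrum and noise weaker than the fading, time correlation lowers $C$ exactly when $\omega<\pi/2$. The lower bound extends to bias-free ReLU networks with one hidden layer, while a network with two nonlinear hidden layers beats it on the line graph.

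## I. Introduction

Graph neural networks (GNNs) combine polynomial graph filters with pointwise nonlinearities, so a network of devices can evaluate them by exchanging messages with neighbors. Gao and Gündüz [1] introduced AirGNNs, which perform each exchange by uncoded superposition over a fading channel. They bounded the resulting output deviation to leading order in the fading and noise variances, and showed that training on sampled channels approaches a stationary point. They also observed that a smaller Lipschitz constant buys stability at a possible cost in discriminability.

These results do not say what training can achieve. The deviation of a fixed network is $O(\delta^2)$ for fading of strength $\delta$, but a sharper filter has a larger constant and larger higher-order terms. Moreover, the channel of [1] is redrawn at every transmission, whereas physical fading evolves at a rate set by its Doppler spectrum [2].

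The closest earlier works bound the variance of graph filters and GNNs under independent link failures [3], [4], or compute and reduce the gain of quantization noise [5], [6]. The conflict between stability and discriminability under static perturbations, and the idea that nonlinearities relieve it, come from [7], [8]. Over-the-air computation in correlated channels is treated in [9], and approximation limits of spectral GNNs on lattices in [10]. We know of no earlier lower bound for AirGNNs that holds over all orders and coefficients, and of none that involves the Doppler spectrum. A related contrast between band-limited and full-band fading is known for channel capacity [11].

Our starting point is that a Doppler shift $\theta$ rotates a graph frequency $\lambda$ to the complex point $\lambda e^{\mathrm i\theta}$. A filter that is sharp on the real axis must be very large at such points, and the fading exposes those values. Under the graph and channel assumptions of Section II, we make the following contributions.

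(i) *Instability analysis (Section III).* We bound the variance of a filter from both sides through its response on complex sectors, with no remainder terms. The lower bound is independent of the filter order and extends to linear AirGNNs.

(ii) *Optimal error (Section IV).* We find the weak-fading asymptotics, including the constant, of the best linear AirGNN of fixed depth for ideal low-pass filtering. For symmetric spectra we evaluate the constant for fast fading, locate the Doppler threshold, and find the slow-fading asymptotics.

(iii) *Nonlinear AirGNNs (Section V).* We extend the lower bound to one bias-free ReLU hidden layer, and show by an example that it does not extend to all nonlinear AirGNNs.

Section VI concludes, and the appendices contain the proofs. The analytic tools are classical: harmonic measure as used in stable analytic continuation [12], Bernstein's idea of rescaling polynomials to entire functions (see [13] for the sign function), and Hörmander's $\bar\partial$ method [14].

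## II. AirGNNs over Time-Correlated Channels

Let $\mathcal G$ be an infinite vertex-transitive graph of finite degree $d$, with adjacency operator $\mathbf A$ and shift operator $\mathbf S=\mathbf A/\|\mathbf A\|$. Each output depends only on a finite neighborhood, so $\mathcal G$ models a large homogeneous network. We write $\mathbf 1_i$ for the indicator vector of node $i$ and $\mathbb D$ for the open unit disc, and we fix a cutoff frequency $\lambda_c$.

**Assumption 1.** The spectrum of $\mathbf S$ is $\Sigma=[-a,1]$ with $0<a\le1$, and $[\mathbf S^k]_{ii}=\int_\Sigma\lambda^kw(\lambda)\,d\lambda$ for all $k\ge0$. The density $w$ is bounded away from zero on compact subsets of $(-a,1)$ and is continuous at $\lambda_c\in(-a,1)$.

Examples with $a=1$ are the line $\mathbb Z$, the lattice $\mathbb Z^2$ with $\lambda_c\ne0$, and regular trees.

**Communication channel.** We absorb the mean channel gain into the receiver gain. The $k$th shift is
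$$\mathbf x^{(k)}=\mathbf S^{(k)}\mathbf x^{(k-1)}+\varepsilon\mathbf n^{(k)},\qquad[\mathbf S^{(k)}]_{ij}=[\mathbf S]_{ij}\big(1+\delta g_{ij}(k)\big),\tag{1}$$
where $0<\delta\le1$ and $\varepsilon\ge0$. The noise entries are i.i.d. centered Gaussians of unit variance, independent of the fading.

**Assumption 2.** The processes $g_{ij}$ are independent across directed links, and one of the following holds.

- *Independent fading.* The $g_{ij}(k)$ are i.i.d. with mean zero and variance one. Their law is otherwise arbitrary and may depend on $\delta$. We set $\omega=\pi$ and let $\nu$ be uniform on $[-\pi,\pi]$.
- *Doppler fading.* Each $g_{ij}$ is a stationary circularly symmetric complex Gaussian process with $\mathbb E[g_{ij}(k)\overline{g_{ij}(l)}]=\int e^{\mathrm i(k-l)\theta}d\nu(\theta)$. Here $\nu$ is a fixed probability measure on $[-\omega,\omega]$, $0<\omega\le\pi$, whose density is bounded away from zero on compact subsets of $(-\omega,\omega)$.

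The first case is the i.i.d. channel of [1, Sec. II], and includes the on-off links produced by truncated channel inversion. The second includes Clarke's spectrum and, with $\omega=\pi$, Gauss–Markov fading. Reciprocal links with $g_{ij}=g_{ji}$, which the proofs in [1] use, are not covered.

**Graph filter over the air (AirGF).** An AirGF with real coefficients $\alpha_0,\dots,\alpha_K$ maps $\mathbf x^{(0)}=\mathbf x$ to
$$\sum_{k=0}^K\alpha_k\mathbf x^{(k)}=\mathbf P\mathbf x+\bar{\mathbf n},\qquad\mathbf P=\sum_{k=0}^K\alpha_k\mathbf S^{(k)}\cdots\mathbf S^{(1)},\tag{2}$$
where $\bar{\mathbf n}$ is the accumulated noise. Its response is $f(z)=\sum_k\alpha_kz^k$. By independence or circular symmetry, $\mathbb E[\mathbf P]=f(\mathbf S)$.

**AirGNN.** An AirGNN has $L$ layers, one input, one output $\boldsymbol\Phi$, and at most $F$ features in each hidden layer:
$$\mathbf x_\ell^p=\sigma\Big(\sum_q\big(\mathbf P_\ell^{pq}\mathbf x_{\ell-1}^q+\bar{\mathbf n}_\ell^{pq}\big)\Big).\tag{3}$$
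The last layer omits $\sigma$, and different filters see independent channels. Hidden features obey the power constraint $\mathbb E|[\mathbf x_\ell^p]_i|^2\le1$. The AirGNN is *linear* if $\sigma$ is the identity. Its end-to-end response is then $h=h_L^1$, where $h_0^1=1$ and $h_\ell^p=\sum_qf_\ell^{pq}h_{\ell-1}^q$.

**Task.** The input has i.i.d. standard real Gaussian entries, independent of the channels. Let $\chi$ be the indicator of $\lambda>\lambda_c$, so that $\chi(\mathbf S)$ is the ideal low-pass filter. The loss at any node $o$ is
$$\mathcal L=\mathbb E\big|[\boldsymbol\Phi]_o-[\chi(\mathbf S)\mathbf x]_o\big|^2.$$
Let $\mathcal L^*_{L,F}$ be its infimum over all linear AirGNNs, with no bound on the orders or coefficients.

## III. Instability Analysis

### A. Doppler Sectors

A term of degree $m$ in the fading carries up to $m$ Doppler shifts, which leads to the following sets.

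**Definition 1 (Doppler sectors).** For integers $m\ge0$, let
$$\Omega_m=\{\lambda e^{\mathrm i\phi}:\lambda\in\Sigma,\ |\phi|\le m\omega\},$$
$$O_m=\{\lambda e^{\mathrm i\phi}:\lambda\in(-a,1)\setminus\{0\},\ |\phi|<m\omega\}.$$
Let $\Omega_m^\beta$ be the set of points within distance $\beta$ of $\Omega_m$.

Thus $\Omega_0=\Sigma$. For $m\ge M:=\lfloor\pi/\omega\rfloor+1$, we have $\Omega_m=\overline{\mathbb D}$ and $O_m=\mathbb D\setminus\{0\}$.

### B. Instability of AirGFs

For a finitely supported complex vector $\mathbf b$, define the fading and noise variances
$$V_{\rm f}=\mathbb E\|\mathbf b^\top(\mathbf P-f(\mathbf S))\|^2,\qquad V_{\rm n}=\mathbb E|\mathbf b^\top\bar{\mathbf n}|^2.$$
Put $\boldsymbol\gamma_r=\sum_{k\ge r}\alpha_k\mathbf S^{k-r}\mathbf b$ and $\boldsymbol\gamma(z)=\sum_{r\ge1}\boldsymbol\gamma_rz^{r-1}$. This is a generating function for the Lipschitz gradient of [1]. Summing geometric series gives
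$$f(z)\mathbf b=f(\mathbf S)\mathbf b+(z-\mathbf S)\boldsymbol\gamma(z).\tag{4}$$

**Theorem 1.** *Under Assumptions 1–2, every AirGF satisfies the following.*

*(a) For $m\ge1$ and compact $Z\subset O_m$, there is $c>0$, depending only on $\mathcal G,\nu,m,Z$, such that for all $z\in Z$,*
$$V_{\rm f}\ge c\,\delta^{2m}\|\boldsymbol\gamma(z)\|^2,\qquad V_{\rm n}\ge c\,\varepsilon^2\|\boldsymbol\gamma(z)\|^2.$$

*(b) For $\beta>0$, there is $C$, depending only on $a,\omega,\beta$, such that*
$$V_{\rm f}\le\|\mathbf b\|^2\sum_{m=1}^K(CK\delta^2)^m\sup_{\Omega_m^\beta}|f|^2.$$

*(c) If $K\delta\le1/2$, then $V_{\rm f}^{1/2}\le2K\delta\|\alpha\|_1\|\mathbf b\|$ and $V_{\rm n}^{1/2}\le2\sqrt K\varepsilon\|\alpha\|_1\|\mathbf b\|$.*

*Proof.* See Appendix A. ∎

Part (a) is a converse to the stability bounds of [1]. Bounded variance forces the response to be $O(\delta^{-m})$ inside the $m$th sector, and no choice of $K$ produces cancellations that avoid this. Part (b) shows that the condition is nearly sufficient for filters of logarithmic order. The constraints with $m\ge2$ come from terms that a leading-order analysis discards.

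### C. Instability of Linear AirGNNs

Theorem 1 holds for every $\mathbf b$, so it can be applied layer by layer.

**Theorem 2.** *Under Assumptions 1–2, let $m\ge1$ and let $Z\subset O_m$ be compact. There is $C$, depending only on $\mathcal G,\nu,m,Z$, such that every linear AirGNN satisfies*
$$\sup_Z|h|\le\Big(1+\frac{CF^2}{\max\{\delta^m,\varepsilon\}}\Big)^L\big(\mathbb E|[\boldsymbol\Phi]_o|^2\big)^{1/2}.$$

*Proof.* See Appendix B. ∎

Depth appears in the exponent, width appears in the base, and the filter order does not appear.

## IV. Optimal Error of Linear AirGNNs

### A. The Resolution Constant

Let $\varepsilon=\delta^\kappa$ for a fixed $\kappa\in(0,\infty]$, where $\kappa=\infty$ means no noise, and put $\kappa_m=\min\{m,\kappa\}$. Theorem 2 bounds the subharmonic function $\ln|h|$ by a staircase in the angle. We consider the largest subharmonic function below that staircase.

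**Definition 2 (Resolution constant).** A subharmonic function $v$ on $\mathbb D$ is *admissible* if $v\le\kappa_m$ on $\Omega_m\cap\mathbb D$ for every $m\ge0$. With $u$ the supremum of all admissible functions, set
$$\tau=\lim_{y\downarrow0}u(\lambda_c+\mathrm iy)/y.$$

By Lemma 1 in Appendix F, the limit exists and is positive and finite. It depends only on $a,\lambda_c,\omega,\kappa$.

### B. Exact Asymptotics

**Theorem 3.** *Under Assumptions 1–2, fix $L$ and $\kappa$, and let $\varepsilon=\delta^\kappa$. Let $F=F(\delta)$ satisfy $F\to\infty$ and $\ln F=o(\ln(1/\delta))$ as $\delta\to0$. Then*
$$\mathcal L^*_{L,F}=(1+o(1))\,\frac{w(\lambda_c)}{\pi\tau L\ln(1/\delta)}.\tag{5}$$
*The condition $F\to\infty$ is needed only for the upper bound with $L\ge2$. Moreover, there is $c=c(\mathcal G,\nu,\lambda_c)>0$ such that for all $L,F\ge1$, $\delta\le1/2$ and $\varepsilon\ge0$,*
$$\mathcal L^*_{L,F}\ge\frac{c}{L\ln(F/\delta)}.\tag{6}$$

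*Proof.* See Appendix C. ∎

Theorem 3 applies to every training method. Although each fixed network deviates from its ideal output by $O(\delta^2+\varepsilon^2)$, the best task error decays only logarithmically. The Doppler spectrum enters (5) through its bandwidth alone.

### C. Dependence on the Doppler Bandwidth

**Corollary 1.** *Let $a=1$ and $\tau_0=4/(\pi(1-\lambda_c^2))$.*

*(a) If $\omega\ge\pi/2$ or $\kappa\le1$, then $\tau=\kappa_1\tau_0$, and (5) becomes*
$$\mathcal L^*_{L,F}=(1+o(1))\,\frac{(1-\lambda_c^2)\,w(\lambda_c)}{4L\ln(1/\max\{\delta,\varepsilon\})}.$$

*(b) If $\omega<\pi/2$ and $\kappa>1$, then $\tau>\tau_0$.*

*(c) If $\kappa\ge\pi/(2\omega)$, then, reading $\arctan(\lambda_c)/\lambda_c$ as $1$ at $\lambda_c=0$,*
$$0\le\tau-\frac{4\arctan\lambda_c}{\pi\omega\lambda_c}\le\tau_0.$$

*Proof.* See Appendix D. ∎

Gauss–Markov fading therefore has the same leading error as independent fading, however close to one its fixed correlation coefficient is. For $\kappa>1$, correlation improves the constant exactly when the maximum Doppler frequency is below a quarter of the transmission rate. Without noise, the constant in (5) is asymptotically proportional to $\omega$ as $\omega\to0$. Here the limit $\delta\to0$ is taken first.

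## V. Nonlinear AirGNNs

A single ReLU hidden layer cannot improve on the linear bound.

**Corollary 2.** *Let $L=2$, and let $\sigma$ in (3) be the ReLU, applied to real and imaginary parts. Then $\mathcal L\ge\mathcal L^*_{2,F}$.*

*Proof.* Negating the input and all noises preserves their joint law, so taking odd parts under this map is an $L^2$ contraction. The target is odd, and the odd part of $\sigma(t)$ is $t/2$. The odd part of the network is thus a linear AirGNN with no larger loss and no larger feature powers. ∎

Some restriction on the nonlinearity is necessary, as the next example shows.

**Theorem 4.** *Let $\mathcal G=\mathbb Z$, let Assumption 2 hold, and let $\sigma(t)=\min\{\max\{\operatorname{Re}t,0\},1\}$. For every integer $D\ge2$, there is an AirGNN with $L=3$ and $F\le3D^{25}$ such that $\mathcal L\le C/D$ whenever $\max\{\delta,\varepsilon\}\le D^{-59}$. The constant $C$ is absolute, and only the second layer communicates.*

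*Proof.* See Appendix E. ∎

The exponents are not optimized. With $D=\lceil\ln^2(1/\delta)\rceil$, the width is within the range of Theorem 3 and the error is $O(1/\ln^2(1/\delta))$. The construction splits the input by value into sparse signals, which smooth filters can carry over long distances.

## VI. Conclusion

We determined the weak-fading error of the best linear AirGNN for ideal low-pass filtering, on homogeneous graphs with independently fading directed links. The error is of order $1/(L\ln(1/\delta))$, and its constant solves an obstacle problem on the Doppler sectors. Neither higher filter orders nor further subpolynomial width improves it. Reciprocal links, estimates uniform in the Doppler bandwidth, and the optimal error of deeper nonlinear AirGNNs remain open.

## Appendix A: Proof of Theorem 1

For a directed link $e=(i,j)$, let $\mathbf B_e=[\mathbf S]_{ij}\mathbf 1_i\mathbf 1_j^\top$. The rows of $\mathbf S$ have norm at most one, so
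$$\sum_e\|\mathbf y^\top\mathbf B_e\|^2\le\|\mathbf y\|^2.\tag{7}$$
Expanding (2) gives $\mathbf b^\top(\mathbf P-f(\mathbf S))=\sum_{m=1}^K\delta^m\mathbf Y_m$, where
$$\mathbf Y_m=\sum_{e,r}\mathbf a_{e,r}\prod_{t=1}^mg_{e_t}(r_t),\qquad\mathbf a_{e,r}=\boldsymbol\gamma_{r_m}^\top\mathbf B_{e_m}\mathbf S^{r_m-r_{m-1}-1}\cdots\mathbf B_{e_1}\mathbf S^{r_1-1}.$$
Here $e=(e_1,\dots,e_m)$ ranges over tuples of links and $1\le r_1<\dots<r_m\le K$. All sums are finite. The $\mathbf Y_m$ are orthogonal by independence or circular symmetry, so
$$V_{\rm f}=\sum_m\delta^{2m}\,\mathbb E\|\mathbf Y_m\|^2.\tag{8}$$

Let $\mathbf T_e(\theta)=\sum_r\mathbf a_{e,r}\exp(\mathrm i\sum_tr_t\theta_t)$, and let $\overline{\mathbf T}_e(\theta)$ be its average over permutations of the pairs $(e_t,\theta_t)$. For Doppler fading, Wick's formula pairs each $g$ with a conjugate factor and gives
$$\mathbb E\|\mathbf Y_m\|^2=m!\sum_e\int\|\overline{\mathbf T}_e\|^2d\nu^m\le m!\sum_e\int\|\mathbf T_e\|^2d\nu^m.\tag{9}$$
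For independent fading, Parseval's identity gives $\mathbb E\|\mathbf Y_m\|^2=\sum_e\int\|\mathbf T_e\|^2d\nu^m$. The upper bound in (9) then still holds, and so does the equality for $m=1$. In both cases,
$$V_{\rm n}=\varepsilon^2\sum_{r=1}^K\mathbb E\Big\|\sum_{k\ge r}\alpha_k\mathbf b^\top\mathbf S^{(k)}\cdots\mathbf S^{(r+1)}\Big\|^2.\tag{10}$$

**Part (a), noise.** Jensen's inequality in (10), followed by Cauchy–Schwarz, gives
$$V_{\rm n}\ge\varepsilon^2\sum_{r\ge1}\|\boldsymbol\gamma_r\|^2\ge\varepsilon^2(1-|z|^2)\|\boldsymbol\gamma(z)\|^2.$$

**Part (a), reduction to one receiver.** For polynomials $p$ with $p(0)=0$, define
$$\|p\|_\phi^2=\int|p(\lambda e^{\mathrm i\phi})|^2w(\lambda)d\lambda,\qquad(U_\theta p)(z)=p(e^{\mathrm i\theta}z),$$
$$(Rp)(z)=\int\frac{tp(z)-zp(t)}{z-t}\,w(t)dt.$$
The operator $R$ maps $z^s$ to $\sum_{r=1}^{s-1}[\mathbf S^{s-r}]_{ii}z^r$. Let $W_\theta=U_{\theta_1}RU_{\theta_2}\cdots RU_{\theta_m}$, and let $\overline W_\theta$ be its average over permutations of $\theta$. Put $p_i(z)=z[\boldsymbol\gamma(z)]_i$.

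The matrices $\mathbf B_e$ of the $d$ links entering node $i$ sum to $\mathbf 1_i\mathbf 1_i^\top\mathbf S$. Hence the sum of $\mathbf a_{e,r}$ over the $d^m$ tuples of such links is
$$[\boldsymbol\gamma_{r_m}]_i\,[\mathbf S^{r_m-r_{m-1}}]_{ii}\cdots[\mathbf S^{r_2-r_1}]_{ii}\,\mathbf 1_i^\top\mathbf S^{r_1}.$$
The corresponding sum of $\overline{\mathbf T}_e(\theta)$ is therefore $\mathbf 1_i^\top(\overline W_\theta p_i)(\mathbf S)$, whose norm is $\|\overline W_\theta p_i\|_0$. Different nodes give disjoint sets of tuples. By Cauchy–Schwarz, (8) and the equality in (9),
$$\sum_i\int\|\overline W_\theta p_i\|_0^2\,d\nu^m\le d^m\delta^{-2m}V_{\rm f}.\tag{11}$$

Let $J(\phi)=\sum_i\|p_i\|_\phi^2$. We claim that each $\phi_0$ with $|\phi_0|\le\pi$ and $|\phi_0|<m\omega$ lies in an open interval $I$ with
$$\int_IJ(\phi)\,d\phi\le C\delta^{-2m}V_{\rm f},\tag{12}$$
where $I$ and $C$ depend only on $\mathcal G,\nu,m,\phi_0$.

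Inequality (11) with $m=1$ proves this for $|\phi_0|<\omega$, and for every $\phi_0$ under independent fading. It remains to treat Doppler fading with $m\ge2$ and $\phi_0\ne0$, which we do by induction on $m$.

**Part (a), induction on the sector.** Put $\theta_0=\phi_0/m$. Then $|\theta_0|<\omega$, and $0<|j\theta_0|<\min\{j\omega,\pi\}$ for $1\le j<m$. Restrict $\theta$ to a small cube centered at $(\theta_0,\dots,\theta_0)$. For each nonempty proper subset $A\subset\{1,\dots,m\}$, the sum $\theta_A=\sum_{t\in A}\theta_t$ then stays away from $\pi\mathbb Z$. It also stays in the interval supplied by the induction hypothesis at $|A|\theta_0$.

Let $\rho(z)=\int t(z-t)^{-1}w(t)dt$. For $z=\lambda e^{\mathrm i\phi}$ with real $0<|\lambda|\le1$, and for real $t$, we have $|z-t|\ge\max\{|z|,|t|\}\,|\sin\phi|$. Consequently,
$$|(Rp)(z)-\rho(z)p(z)|\le\frac{\|p\|_0}{|\sin\phi|},\qquad|\rho(z)|\le\frac1{|\sin\phi|},\qquad|\partial_\phi\rho(z)|\le\frac1{\sin^2\phi}.\tag{13}$$
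Since $\operatorname{Im}(z\rho(z))=-\operatorname{Im}z\int t^2|z-t|^{-2}w(t)dt$, we also have
$$|\rho(z)|\ge\tfrac14[\mathbf S^2]_{ii}\,|\sin\phi|.\tag{14}$$

Write $q_s=U_{\theta_s}R\cdots RU_{\theta_m}p$ and $\vartheta_s=\theta_1+\dots+\theta_s$. Applying (13) to each occurrence of $R$ yields
$$\Big|(W_\theta p)(\lambda)-p(\lambda e^{\mathrm i\vartheta_m})\prod_{s=1}^{m-1}\rho(\lambda e^{\mathrm i\vartheta_s})\Big|\le C\sum_{s=2}^m\|q_s\|_0.\tag{15}$$
The same estimate for the shorter list $(\theta_s,\dots,\theta_m)$ gives
$$\|q_s\|_0\le C\|p\|_{\theta_s+\dots+\theta_m}+C\sum_{t>s}\|q_t\|_0.$$
Thus the right side of (15) is at most $C\sum_A\|p\|_{\theta_A}$.

Now average (15) over permutations of $\theta$. By the last two bounds in (13), every permuted product approaches $\prod_{s<m}\rho(\lambda e^{\mathrm is\theta_0})$ as the cube shrinks, uniformly in $\lambda\neq0$. By (14), the averaged product is bounded away from zero on a small enough cube. Therefore
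$$\|p\|_{\vartheta_m}^2\le C\|\overline W_\theta p\|_0^2+C\sum_A\|p\|_{\theta_A}^2.$$
Set $p=p_i$, sum over $i$, and integrate over the cube. The first term is controlled by (11), because the density of $\nu^m$ is bounded below there. The other terms are controlled by the induction hypothesis, because each $\theta_A$ has a bounded density. Finally, the density of $\vartheta_m$ is bounded below near $\phi_0$. This proves (12).

We have $J(\phi)=\int\lambda^2\|\boldsymbol\gamma(\lambda e^{\mathrm i\phi})\|^2w(\lambda)d\lambda$. By Assumption 1, (12) bounds the area integral of $\|\boldsymbol\gamma\|^2$ near each point of $O_m$. The submean inequality and a finite cover of $Z$ finish part (a).

**Part (b).** Let $\mathbf G_t(z)=(z-e^{\mathrm i(\theta_{t+1}+\dots+\theta_m)}\mathbf S)^{-1}$ for $0\le t\le m$. Expanding the resolvents on a large circle shows that
$$\mathbf T_e(\theta)=\frac{e^{\mathrm i\sum_tt\theta_t}}{2\pi\mathrm i}\oint f(z)\,\mathbf b^\top\mathbf G_m\mathbf B_{e_m}\mathbf G_{m-1}\cdots\mathbf B_{e_1}\mathbf G_0\,dz.$$
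The rotated operators are normal, with spectra in $\Omega_m$. Move the contour to a cycle in $\Omega_m^\beta\setminus\Omega_m$ that surrounds $\Omega_m$. There are only finitely many distinct sectors, so the contour lengths and resolvent norms are bounded uniformly in $m$. Minkowski's inequality and repeated use of (7) give
$$\sum_e\|\mathbf T_e\|^2\le C^m\|\mathbf b\|^2\sup_{\Omega_m^\beta}|f|^2.$$
Now use (8), (9) and $m!\le K^m$.

**Part (c).** For $f(z)=z^k$, each of the $\binom km$ tuples $r$ satisfies $\sum_e\|\mathbf a_{e,r}\|^2\le\|\mathbf b\|^2$ by (7). Hence (9) gives $\|\mathbf Y_m\|_{L^2}\le k^m\|\mathbf b\|$. Summing over $m$,
$$\|\mathbf b^\top(\mathbf S^{(k)}\cdots\mathbf S^{(1)}-\mathbf S^k)\|_{L^2}\le2k\delta\|\mathbf b\|\le\|\mathbf b\|.$$
Both bounds follow from the triangle inequality, stationarity and (10). ∎

## Appendix B: Proof of Theorem 2

Fix $z\in Z$ and put $\Gamma=1+2c^{-1/2}F^2/\max\{\delta^m,\varepsilon\}$, with $c$ from Theorem 1(a). We show by induction that, for all finitely supported vectors $\mathbf b^p$,
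$$\Big\|\sum_ph_\ell^p(z)\mathbf b^p\Big\|\le\Gamma^\ell\|Y\|_{L^2},\qquad Y=\sum_p(\mathbf b^p)^\top\mathbf x_\ell^p.\tag{16}$$
For $\ell=0$, this holds because the input is white.

For $\ell\ge1$, put $\mathbf c^q=\sum_pf_\ell^{pq}(\mathbf S)\mathbf b^p$ and write
$$Y=\sum_q(\mathbf c^q)^\top\mathbf x_{\ell-1}^q+\sum_{p,q}(\mathbf b^p)^\top\big(\mathbf P_\ell^{pq}-f_\ell^{pq}(\mathbf S)\big)\mathbf x_{\ell-1}^q+\sum_{p,q}(\mathbf b^p)^\top\bar{\mathbf n}_\ell^{pq}.$$
The first sum and the individual terms of the other two sums are mutually orthogonal. Each therefore has $L^2$ norm at most $\|Y\|_{L^2}$.

Let $\boldsymbol\gamma^{pq},V_{\rm f}^{pq},V_{\rm n}^{pq}$ refer to filter $(p,q)$ and the vector $\mathbf b^p$. Condition on the fading of that filter and apply the induction hypothesis to the single feature $q$. This gives
$$|h_{\ell-1}^q(z)|\,(V_{\rm f}^{pq})^{1/2}\le\Gamma^{\ell-1}\|Y\|_{L^2}.$$
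The same inequality holds with $V_{\rm n}^{pq}$, since the induction hypothesis and the power constraint give $|h_{\ell-1}^q(z)|\le\Gamma^{\ell-1}$. By Theorem 1(a),
$$|h_{\ell-1}^q(z)|\,\|\boldsymbol\gamma^{pq}(z)\|\le\frac{c^{-1/2}\,\Gamma^{\ell-1}\|Y\|_{L^2}}{\max\{\delta^m,\varepsilon\}}.\tag{17}$$
From (4),
$$\sum_ph_\ell^p(z)\mathbf b^p=\sum_qh_{\ell-1}^q(z)\mathbf c^q+(z-\mathbf S)\sum_{p,q}h_{\ell-1}^q(z)\boldsymbol\gamma^{pq}(z).$$
Bound the first sum by the induction hypothesis, and the second by (17) and $\|z-\mathbf S\|\le2$. This proves (16). Taking $\ell=L$ and $\mathbf b^1=\mathbf 1_o$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use facts (F1)–(F5), the functions $\eta_B$, and Lemmas 1–2 from Appendix F. Let $H$ be the indicator of $(0,\infty)$, and write $y=\operatorname{Im}z$.

**Lower bound in (5).** Put $\Lambda=L\ln(1/\delta)$. Consider a sequence of networks with $\delta\to0$ along which $\Lambda\mathcal L$ has a finite limit. Since $\mathbb E[\boldsymbol\Phi\mid\mathbf x]=h(\mathbf S)\mathbf x$,
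$$\mathcal L\ge\int|h-\chi|^2w\,d\lambda.\tag{18}$$
The output power is bounded along the sequence. By Theorem 2, the subharmonic functions $v_\Lambda=\Lambda^{-1}\ln^+|h|$ satisfy $v_\Lambda\le\kappa_m+o(1)$ locally uniformly on $O_m$. By the maximum principle, $v_\Lambda\le M+o(1)$ locally uniformly on $\mathbb D$.

Let $B$ be a disc whose closed diameter lies in $(-a,1)$. For nonreal $z\in B$, let $\varpi_z$ be harmonic measure in the half-disc containing $z$. On the diameter, $\ln^+|h|\le|h-\chi|$. There $\varpi_z$ is dominated by the half-plane Poisson kernel, whose $L^2$ norm is $(2\pi|y|)^{-1/2}$. Thus (18) and Assumption 1 give
$$\ln^+|h(z)|\le\int_{\partial B}\ln^+|h|\,d\varpi_z+C_B(\Lambda|y|)^{-1/2},\tag{19}$$
where $\varpi_z(\partial B)=\eta_B(z)$.

By (F3), a subsequence of $v_\Lambda$ converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Almost everywhere, $v\le\kappa_m$ on $O_m$ and, by (19), $v\le M\eta_B$ on each $B$. Lemma 1(a) shows that $v$ is admissible, so $v\le u$.

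Now let $B$ be a small disc centered at $\lambda_c$, as in Lemma 1(b). Since $u$ is continuous on $\partial B$, (F3) gives $v_\Lambda\le u+o(1)$ there. Since $u$ is harmonic in each half-disc and vanishes on the diameter, (19) becomes
$$\ln^+|h(z)|\le\Lambda u(z)+o(\Lambda)\,\eta_B(z)+C_B(\Lambda|y|)^{-1/2}.$$
Put $\Psi_\Lambda(\zeta)=h(\lambda_c+\zeta/\Lambda)$. Uniformly for bounded $\zeta$,
$$\ln^+|\Psi_\Lambda(\zeta)|\le(\tau+o(1))|\operatorname{Im}\zeta|+C_B|\operatorname{Im}\zeta|^{-1/2}.$$
The last term is locally integrable, so the submean inequality on unit discs replaces it by a constant. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\Psi$ with $|\Psi(\zeta)|\le Ce^{\tau|\operatorname{Im}\zeta|}$.

Fatou's lemma in (18) gives $\lim\Lambda\mathcal L\ge w(\lambda_c)\|H-\Psi\|_{L^2(\mathbb R)}^2$. By (F5), the Fourier transform of $H-\Psi$ equals $1/(\mathrm is)$ for $|s|>\tau$. Hence
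$$\|H-\Psi\|_{L^2(\mathbb R)}^2\ge\frac1{2\pi}\int_{|s|>\tau}\frac{ds}{s^2}=\frac1{\pi\tau},$$
which proves the lower bound.

**Proof of (6).** Put $\Lambda=L\ln(F/\delta)\ge\ln2$, and suppose that $\Lambda\mathcal L\to0$ along some sequence. Theorem 2 with $m=M$ and the maximum principle give $\ln^+|h|\le C\Lambda$ on a fixed disc $\overline B$ centered at $\lambda_c$. Replace $\Lambda$ by $\max\{\Lambda,\mathcal L^{-1/2}\}$. Both properties persist, and now $\Lambda\to\infty$. Inequality (19) and the same rescaling produce an entire function equal to $H$ almost everywhere on $\mathbb R$, which is impossible.

**Upper bound in (5).** Fix $0<\tau'<\tau$ and $\xi>0$. Choose $\Psi_0\in\mathcal B_{\tau'}$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $\Pi$ be the $L^2$ projection of $H-\Psi_0$ onto the Fourier band $[-L\tau',L\tau']$. The computation above gives $\|H-\Psi_0-\Pi\|^2=1/(\pi L\tau')$.

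Products of $L$ functions with Fourier transforms in $C_c^\infty(-\tau',\tau')$ span a dense subspace of that band. Indeed, for $|s|<L\tau'$, the $L$-fold convolutions of narrow bumps at $s/L$ form an approximate identity at $s$. A transform orthogonal to all of them vanishes at its Lebesgue points in the band.

Since $\Pi$ is real, splitting the factors into real and imaginary parts lets us use real factors. Writing $\Psi_0$ as a product with constant factors, we obtain a finite sum
$$\Psi_*=\sum_{j=1}^{F_0}\prod_{\ell=1}^L\Psi_{j\ell},\qquad\Psi_{j\ell}\in\mathcal B_{\tau'},\qquad\|H-\Psi_*\|^2\le\frac1{\pi L\tau'}+\xi.$$
By moving constants into the last factors, we may assume that $|\Psi_{j\ell}|\le1/2$ on $\mathbb R$ for $\ell<L$. If $L=1$, the whole sum lies in $\mathcal B_{\tau'}$ and we take $F_0=1$.

Apply Lemma 2 to each factor, with $N=\ln(1/\delta)$. The resulting filters have order $K=O(N)$. Theorem 1(b) gives
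$$V_{\rm f}\le C\|\mathbf b\|^2\sum_{m\ge1}\big(CK\delta^{2(1-r')}\big)^m.$$
If $\kappa<\infty$, Cauchy's estimates on the disc $\Omega_M^\beta$ give $\|\alpha\|_1\le C\varepsilon^{-r'}$. Theorem 1(c) then gives $V_{\rm n}\le CK\varepsilon^{2(1-r')}\|\mathbf b\|^2$. So for some $c>0$, both variances are $O(\delta^{2c})\|\mathbf b\|^2$, uniformly in $\mathbf b$.

Arrange these filters as $F_0$ parallel cascades that are summed in the last layer. This fits within width $F$ for small $\delta$. All responses are bounded on $\Sigma$, so the decomposition in Appendix B and induction on $\ell$ give
$$\|\mathbf b^\top(\mathbf x_\ell^p-h_\ell^p(\mathbf S)\mathbf x)\|_{L^2}=O(\delta^c)\|\mathbf b\|.$$
In particular, the power constraint holds for small $\delta$. On $\Sigma$ we have $h(\lambda)=\Psi_*(N(\lambda-\lambda_c))+O(1/N)$. Since $\Psi_*-H$ decays rapidly and $w$ is continuous at $\lambda_c$,
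$$N\mathcal L\to w(\lambda_c)\|H-\Psi_*\|^2.$$
Letting $\xi\downarrow0$ and $\tau'\uparrow\tau$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

Consider a nonnegative harmonic function in the upper half-disc that vanishes continuously on $(-1,1)$. Its even extension to $\mathbb D$ is subharmonic, and we use this extension throughout. The function $\eta$ of Appendix F is of this type, with normal derivative $\tau_0$ at $\lambda_c$.

**Part (a).** Here admissibility means $v\le0$ on $(-1,1)$ and $v\le\kappa_1$ on $\mathbb D$. The maximum principle gives $u=\kappa_1\eta$.

**Part (b).** Choose a closed arc of the unit circle around $\mathrm i$ that is disjoint from $\Omega_1$, and let $\eta_1$ be its harmonic measure in the half-disc. On $\Omega_1\cap\mathbb D$, comparison with the Poisson kernel of $\mathbb D$ gives $\eta_1\le C(1-|z|^2)$. The formula for $\eta$ gives $1-\eta\ge c(1-|z|^2)$.

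For small $t>0$, the function $\eta+t\eta_1$ is therefore at most $1$ on $\Omega_1\cap\mathbb D$, and at most $1+t\le\kappa_2$ everywhere. It is admissible, and its normal derivative at $\lambda_c$ exceeds $\tau_0$ by Hopf's lemma.

**Part (c).** In the upper half-disc, let
$$A(z)=\min\{\arg z,\pi-\arg z\},\qquad U(z)=\frac4\pi\operatorname{Im}\sum_{k\ge0}\frac{(-1)^kz^{2k+1}}{(2k+1)^2}.$$
The function $U$ is harmonic and vanishes on the diameter. It equals $A$ on the arc, by the Fourier series of the triangle wave. As $A$ is superharmonic, $0\le U\le A\le\pi/2$, so $U/\omega$ is admissible.

Conversely, every admissible $v$ satisfies $v\le A/\omega+1$. The maximum principle then gives $v\le U/\omega+\eta$. Thus $U/\omega\le u\le U/\omega+\eta$, and the claim follows from $\partial_yU(\lambda)=4\arctan(\lambda)/(\pi\lambda)$. ∎

## Appendix E: Proof of Theorem 4

The target at node $0$ is $\sum_jG_jx_j$, where $G_j=\sin(j\arccos\lambda_c)/(\pi j)$ and $G_0=\arccos(\lambda_c)/\pi$. Truncating to $|j|\le D$ costs $O(1/D)$ in mean square. Put $K=D^2$ and $Q=D^{23}$. We first describe the network with ideal links.

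**First layer.** Use filters of order zero to form the features $\sigma(Q\mathbf x/s)$ for integers $0<|s|\le QD+1$. For $s\ge1$, the hat function $\phi_s(x)=(1-|Qx-s|)_+$ equals
$$2s\,\sigma\Big(\frac{Qx}s\Big)-(s-1)\,\sigma\Big(\frac{Qx}{s-1}\Big)-(s+1)\,\sigma\Big(\frac{Qx}{s+1}\Big),$$
with the middle term omitted for $s=1$. Also $\phi_{-s}(x)=\phi_s(-x)$. For $|x|\le D$, we have $x=\sum_{0<|s|\le QD}(s/Q)\phi_s(x)$.

**Second layer.** Let $\mathbf W=(\mathbf I+\mathbf S)/2$ and $b_j=[\mathbf W^K]_{0j}=4^{-K}\binom{2K}{K+j}$. Stirling's formula gives $b_j\ge c/D$ for $|j|\le D$. For $1\le t\le D+1$, put
$$\mathbf R_t=\frac{2K-1}{2K}\mathbf W^{K-1}-\Big(1-\frac{t^2}{K^2}\Big)\mathbf W^K.$$
Its coefficients have $\ell^1$ norm at most $2$. Taking the ratio of the binomial coefficients gives $[\mathbf R_t]_{0j}=b_j(t^2-j^2)/K^2$.

The features of this layer are $\sigma(\mathbf R_t\phi_s(\mathbf x))$ for $0<|s|\le QD$. There are at most $3D^{25}$ of them, and each uses at most three filters. All hidden features lie in $[0,1]$, so the power constraint holds.

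**Third layer.** Take the piecewise linear function on $[0,\infty)$ that has value $G_j/b_j$ at the knot $j^2$ for $0\le j\le D$, and vanishes from the knot $(D+1)^2$ on. It can be written as $\sum_{t=1}^{D+1}c_t(t^2-\cdot)_+$ with $|c_t|\le CD$. The output is
$$\boldsymbol\Phi=\sum_{s,t}\frac sQK^2c_t\,\sigma\big(\mathbf R_t\phi_s(\mathbf x)\big).$$

**Error.** Call the input good if its entries with $|j|\le K$ have modulus at most $D$ and differ pairwise by more than $2/Q$. On a good input, each $\phi_s(\mathbf x)$ has at most one nonzero entry in that window. Hence $[\boldsymbol\Phi]_0=\sum_{|j|\le D}G_jx_j$ exactly.

The input is bad with probability at most $C(K^2/Q+Ke^{-D^2/2})\le CD^{-19}$. On every input, at most $2(2K+1)$ values of $s$ contribute, so $|[\boldsymbol\Phi]_0|\le CD^9$. The truncated target has a bounded fourth moment. Bad inputs therefore add $O(1/D)$ to the loss.

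Finally, restore the channel. Each second-layer filter has $\|\alpha\|_1\le CD^{24}$ and reads $2K+1$ entries in $[0,1]$. By Theorem 1(c), its output at node $0$ changes by at most $CD^{27}(\delta+\varepsilon)$ in $L^2$. The function $\sigma$ is 1-Lipschitz, and the output weights have $\ell^1$ norm at most $CD^{31}$. The total change in $L^2$ is at most $CD^{58}(\delta+\varepsilon)\le C/D$. ∎

## Appendix F: Lemmas and Proofs

We use the following standard facts.

- **(F1)** The upper semicontinuous regularization of the supremum of a family of subharmonic functions that is locally uniformly bounded above is subharmonic [15, Thm. 3.4.2].
- **(F2)** If $v$ is subharmonic on $\mathbb D$ and $v\le c$ on a connected subset with more than one point, then $v\le c$ on its closure in $\mathbb D$ [15, Thm. 3.8.3].
- **(F3)** A locally uniformly bounded sequence of subharmonic functions $v_n$ on $\mathbb D$ has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$. Along it, $\limsup\sup_Z(v_n-\varphi)\le\sup_Z(v-\varphi)$ for compact $Z$ and $\varphi$ continuous on $Z$ [16, Thm. 4.1.9].
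- **(F4)** Let $\varphi$ be subharmonic on a disc and $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial q=g$ has a solution on the disc with $\int|q|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$ [14, Thm. 4.4.2].
- **(F5)** An entire function bounded by $Ce^{\tau|\operatorname{Im}\zeta|}$ has a distributional Fourier transform supported in $[-\tau,\tau]$ [16, Thm. 7.3.1].

With $y=\operatorname{Im}z$, let
$$\eta(z)=\frac2\pi\arctan\frac{2|y|}{1-|z|^2}.$$
In each half of $\mathbb D$, this is the harmonic measure of the semicircle. Below, $B$ denotes a disc with closed diameter in $(-a,1)$, and $\eta_B$ is $\eta$ translated and scaled to $B$.

**Lemma 1.** *(a) A subharmonic function $v$ on $\mathbb D$ is admissible if, almost everywhere, $v\le\kappa_m$ on every $O_m$ and $v\le M\eta_B$ on every $B$.*

*(b) The function $u$ is admissible and symmetric under conjugation. It satisfies $u\ge\kappa_1|y|$ on $\mathbb D$ and $u\le M\eta_B$ on every $B$. Near $\lambda_c$, it is continuous, harmonic off the real axis, and equal to $(\tau+o(1))|y|$ as $z\to\lambda_c$, where $0<\tau<\infty$.*

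*Proof.* For (a), the submean inequality makes the bounds hold everywhere on those open sets. In particular, $v\le0$ on $(-a,1)$. Apply (F2) to this interval and to the at most two components of each $O_m$.

For (b), every admissible function is at most $M$. By the maximum principle in half-discs, it is at most $M\eta_B$ on $B$. By (F1) and part (a), the regularization of $u$ is admissible, so it equals $u$. Symmetry follows from that of the sectors, and $u\ge\kappa_1|y|$ because $\kappa_1|y|$ is admissible.

Near $\lambda_c$ we have $u\le M\eta_B\le\kappa_1$. Poisson modification on a small disc in this neighborhood that avoids the axis preserves admissibility. By maximality, $u$ is harmonic there. It tends to zero on the axis, so Schwarz reflection gives the expansion, with $\tau\ge\kappa_1$. ∎

Let $\mathcal B_{\tau'}$ be the space of entire functions $\Psi$, real on $\mathbb R$, whose derivative has a Fourier transform in $C_c^\infty(-\tau',\tau')$. Integration by parts gives $|\Psi'(\zeta)|\le C(1+|\zeta|)^{-3}e^{\tau'|\operatorname{Im}\zeta|}$. So $\Psi$ has limits $c_\pm$ at $\pm\infty$, and
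$$|\Psi(\zeta)-c_\pm|\le C(1+|\operatorname{Re}\zeta|)^{-2}e^{\tau'|\operatorname{Im}\zeta|}\qquad\text{for }\pm\operatorname{Re}\zeta\ge0.\tag{20}$$

**Lemma 2.** *Let $0<\tau'<\tau$ and $\Psi\in\mathcal B_{\tau'}$. There are $C,\beta>0$ and $r'\in(0,1)$ such that, for all large $N$, some real polynomial $f_N$ of degree at most $CN$ satisfies*
$$\sup_{\lambda\in\Sigma}|f_N(\lambda)-\Psi(N(\lambda-\lambda_c))|\le\frac CN,\qquad\sup_{\Omega_m^\beta}|f_N|\le Ce^{r'\kappa_mN}\quad(m\ge1).$$

*Proof.* Fix $\tau''\in(\tau',\tau)$. By Lemma 1, we can choose a square $Q$ of half-side $4\varrho$ centered at $\lambda_c$, and then $r<1$ close to one, such that $\tilde u(z)=ru(rz)$ satisfies $\tilde u\ge\tau''|y|$ on $Q$.

The function $\tilde u$ is subharmonic on $|z|<1/r$. It satisfies $\tilde u\ge c|y|$ there, and $\tilde u\le C|y|$ near $\Sigma$ because $r\Sigma\subset(-a,1)$. Since $r\Omega_m\subset\Omega_m\cap\mathbb D$, we have $\tilde u\le r\kappa_m$ on $\Omega_m$. Fix $r'\in(r,1)$. By upper semicontinuity, there is $\beta>0$ with $\tilde u\le r'\kappa_m$ on $\Omega_m^{3\beta}$ for $1\le m\le M$, and hence for all $m\ge1$.

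Put $\Psi_N(z)=\Psi(N(z-\lambda_c))$. Let $\psi$ be a smooth cutoff supported in $Q$ and equal to one on the concentric square $Q'$ of half-side $2\varrho$. Let $s$ be a smooth function of $\operatorname{Re}z$ that equals $c_\pm$ when $\pm(\operatorname{Re}z-\lambda_c)\ge\varrho$. Define
$$g_N=\psi\Psi_N+(1-\psi)s,\qquad\text{so that}\qquad\bar\partial g_N=(\Psi_N-s)\bar\partial\psi+(1-\psi)\bar\partial s.$$
Then $|g_N|\le Ce^{N\tilde u}$ and $|\bar\partial g_N|\le CN^{-2}e^{N\tilde u}$. The second bound has three cases.

- On $Q'$, the derivative vanishes.
- Where $|\operatorname{Re}z-\lambda_c|\ge\varrho$, the bound follows from (20).
- Elsewhere $|y|\ge2\varrho$. Both terms are then exponentially small relative to $e^{N\tilde u}$, since $\tilde u\ge\tau''|y|$ on $Q$ and $\tilde u\ge c|y|$ everywhere.

By (F4) with $\varphi=2N\tilde u$, there is $q$ with $\bar\partial q=\bar\partial g_N$ and $\|qe^{-N\tilde u}\|_{L^2}\le CN^{-2}$. The function $\tilde f=g_N-q$ is holomorphic, and $\|\tilde fe^{-N\tilde u}\|_{L^2}\le C$. The mean value inequality gives $|\tilde f|\le Ce^{r'\kappa_mN}$ on $\Omega_m^{2\beta}$.

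On the disc of radius $1/N$ around any $\lambda\in\Sigma$, we have $N\tilde u\le C$, and $|g_N-\Psi_N|\le CN^{-2}$ by (20). Averaging the holomorphic function $\tilde f-\Psi_N$ over that disc gives $|\tilde f(\lambda)-\Psi_N(\lambda)|\le C/N$.

Finally, $|\tilde f|\le Ce^{MN}$ on $|z|\le1+2\beta$. A Taylor polynomial $p$ of degree $O(N)$ therefore approximates $\tilde f$ within $e^{-N}$ on $|z|\le1+\beta$. The sectors are symmetric under conjugation, so $f_N(z)=\big(p(z)+\overline{p(\bar z)}\big)/2$ has the required properties. ∎

## References

[1] Z. Gao and D. Gündüz, "Graph neural networks over the air for decentralized tasks in wireless networks," arXiv:2302.08447, 2023.

[2] R. H. Clarke, "A statistical theory of mobile-radio reception," *Bell Syst. Tech. J.*, vol. 47, 1968.

[3] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017.

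[4] Z. Gao, E. Isufi, and A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] L. Ben Saad, B. Beferull-Lozano, and E. Isufi, "Quantization analysis and robust design for distributed graph filters," arXiv:2004.06692, 2020.

[6] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[7] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[8] S. Pfrommer, F. Gama, and A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847, 2020.

[9] M. Frey, I. Bjelaković, and S. Stańczak, "Over-the-air computation in correlated channels," arXiv:2101.04690, 2021.

[10] A. Najafgholizadeh and M. Afsharchi, "Approximation limits of spectral graph neural networks on periodic lattices," arXiv:2610.22713, 2026.

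[11] A. Lapidoth, "On the asymptotic capacity of stationary Gaussian fading channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, 2020.

[13] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn(x) by polynomials and entire functions," arXiv:math/0604324, 2006.

[14] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
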